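\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{assumption}{Assumption}
\newproof{proof}{Proof}

\newcommand\X{\mathcal{X}}
\newcommand\W{\mathcal{W}}
\newcommand\PSP{\mathcal{P}}
\DeclareMathOperator\SPAN{span}

\begin{document}

\begin{frontmatter}

\title{A direct proof of indexability for partially observable restless
bandits with restarts and a formula for the Whittle index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akbarzadeh and Mahajan proved that partially observable restless bandits with a
restart property are indexable, whether or not the state is seen after a
restart, and characterized the Whittle index through the optimal value
function. We give a short algebraic proof of their theorem. After a change of
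variable in the activation penalty, the solution of the dynamic program can be
written down, and the passive sets can be read from it. No policy is evaluated
and no hitting time is used. The same argument gives one explicit formula for
the index, valid for both observation models and all beliefs, without
monotonicity assumptions.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In machine maintenance, sensor scheduling and patient follow-up, a few servers
are shared among many processes which keep evolving while unattended. Such
problems are modeled as restless bandits and are hard to solve
exactly~\cite{PT99}. The usual remedy is the index policy of
Whittle~\cite{W88}. To use it, one has to prove that each arm is indexable and
then find its index. See~\cite{NM} for a survey.

Both tasks have been studied for arms which restart when activated.
Glazebrook, Mitchell and Ansell~\cite{GMA05} treated fully observed machines
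which return to a pristine state. Akbarzadeh and Mahajan allowed a random
restart state~\cite{AM19,AM22} and, in~\cite{AM21}, a hidden state. Explicit
indices are known for several particular reset models,
e.g.,~\cite{LWZ11,TM19,NP26}. Recently, Avrachenkov, Piunovskiy and
Zhang~\cite{APZ26} obtained threshold structure for partially observed restart
problems on Borel spaces under a deterioration condition.

Our subject is the main theorem of~\cite{AM21} (Theorem~1 there). It says that
two observation models, A and B, are indexable, with index
$\inf\{\lambda : G(\pi)<\Omega_\lambda\}$ at belief~$\pi$. Here $G$ is a ratio
of Gittins type~\cite{G79}, and $\Omega_\lambda$ is the optimal cost of
starting afresh when activation carries a penalty~$\lambda$. The proof
in~\cite{AM21}, which follows~\cite{AM19}, has three ingredients. First, the
value function is represented as an infimum over policies, to show that
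$\Omega_\lambda$ is monotone. Second, history-dependent policies which wait
until a stopping time, activate, and then continue optimally are evaluated.
Third, these policies are related to the passive set through the hitting time
of its complement. The proof for countable state spaces in~\cite{AM22} builds
on the same description of the passive set. Since $\Omega_\lambda$ remains
unknown, \cite{AM21} computes the index by a separate development, under
further assumptions, which for model~B ends in an adaptive greedy algorithm.

We reverse the dependence. We choose the value $z$ of $\Omega_\lambda$ first
and ask which penalty produces it. The answer is an explicit increasing
function $\Lambda(z)$. This has the following consequences.
\begin{itemize}
  \item The three ingredients above are replaced by one substitution into the
    dynamic program. The only fact used about that equation is that it has at
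    most one bounded solution.
  \item The proof also finds the index, which is $\Lambda(G(\pi))$. Thus the
    index can be computed without threshold structure, policy evaluation or an
    adaptive greedy algorithm.
\end{itemize}

The quantities $L$, $G$ and $\Omega_\lambda$ below, and the rearrangement which
produces $G$, are taken from~\cite{AM19,AM21}. To our knowledge, the idea of
ranking the states of a restart arm by a Gittins index for the passive action
goes back to~\cite{GMA05}. Treating a terminal cost as a free parameter is
Whittle's retirement device~\cite{W80}. What we add is the explicit map from
this parameter to the penalty, and its use to prove the theorem.

Section~\ref{sec:model} describes the arms and Section~\ref{sec:concept}
defines the index. Section~\ref{sec:main} contains the theorem and its entire
proof. Section~\ref{sec:computation} states two consequences for computation,
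which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} works
out an example and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
For a finite set $\X$, the probability vectors on $\X$ are written as rows and
form the set $\PSP(\X)$. The unit mass at $x$ is $\delta_x$. We write
$[y]^+=\max\{y,0\}$ and $\SPAN(f)=\sup f-\inf f$. Empty sums are zero.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{Arms with restart}
An arm has a hidden state in a finite set $\X$ and two actions, passive ($0$)
and active ($1$). Action $a$ in state $x$ costs $c(x,a)\in\mathbb R$. Under the
passive action, the state moves according to an arbitrary stochastic matrix
$P$.

\begin{assumption}[Restart property]\label{ass:restart}
Under the active action, the next state is drawn from a fixed $Q\in\PSP(\X)$,
whatever the current state.
\end{assumption}

There are two observation models.
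\begin{itemize}
  \item \textbf{Model A}: The state is never seen.
  \item \textbf{Model B}: The state drawn from $Q$ after each activation is
    seen, and nothing else is.
\end{itemize}
In the multi-armed problem, $m$ out of $n$ independent arms are activated at
each time. The aim is to minimize the expected total cost, discounted by
$\beta\in(0,1)$ and normalized by the factor $1-\beta$. Indexability is defined
arm by arm, so from now on we fix a single arm.

\subsection{Belief State}
The belief $\pi\in\PSP(\X)$ is the conditional law of the hidden state. The
expected cost of action $a$ is $\bar c(\pi,a)=\sum_x\pi_x\,c(x,a)$. The passive
action takes $\pi$ to $\pi P$. The active action takes $\pi$ to a belief $\mu$
whose law $\nu$ does not depend on $\pi$:
\[
  \nu(Q)=1 \ \text{ in model A},\qquad
  \nu(\delta_x)=Q_x,\ x\in\X, \ \text{ in model B}.
\]
The two models differ only in $\nu$, and we treat them together. Sums over
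$\mu$ run over the finite support of $\nu$.

\section{Whittle index solution concept}\label{sec:concept}

Charge a penalty $\lambda\in\mathbb R$ for each activation. The dynamic program
of the arm is
\begin{equation}\label{eq:dp}
  V_\lambda(\pi)=\min\{H_\lambda(\pi,0),\,H_\lambda(\pi,1)\},
  \qquad \pi\in\PSP(\X),
\end{equation}
where
\begin{align}
  H_\lambda(\pi,0)&=(1-\beta)\bar c(\pi,0)+\beta V_\lambda(\pi P),\notag\\
  H_\lambda(\pi,1)&=(1-\beta)\bar c(\pi,1)+\Omega_\lambda,\notag\\
  \Omega_\lambda&=(1-\beta)\lambda+\beta\sum_\mu\nu(\mu)V_\lambda(\mu).
  \label{eq:omega}
\end{align}
Equation~\eqref{eq:dp} has at most one bounded solution, because the supremum
distance $d$ between two of them satisfies $d\le\beta d$. We exhibit a solution
below. It is the optimal cost of the penalized arm~\cite[Ch.~1]{B12}, although
the proof does not use this interpretation. The definitions are those
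of~\cite{AM21}, where ties go to the active action.

\begin{definition}[Passive set]
$\W_\lambda=\{\pi\in\PSP(\X): H_\lambda(\pi,0)<H_\lambda(\pi,1)\}$.
\end{definition}

\begin{definition}[Indexability]
The arm is indexable if $\W_\lambda\subseteq\W_{\lambda'}$ whenever
$\lambda<\lambda'$. The multi-armed problem is indexable if each of its arms
is.
\end{definition}

\begin{definition}[Whittle index]
$w(\pi)=\inf\{\lambda\in\mathbb R:\pi\in\W_\lambda\}$.
\end{definition}

The Whittle index policy activates the $m$ arms whose current indices are
largest.

\section{Indexability and the Whittle index for models A and B}\label{sec:main}

For a belief $\pi$ and an integer $k\ge0$, let
\[
  L(\pi,k)=\sum_{t=0}^{k-1}\beta^t\bar c(\pi P^t,0)+\beta^k\bar c(\pi P^k,1),
\]
and define, for $z\in\mathbb R$,
\begin{align}
  G(\pi)&=(1-\beta)\inf_{k\ge1}\frac{L(\pi,k)-\bar c(\pi,1)}{1-\beta^k},
  \label{eq:G}\\
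  \Lambda(z)&=\sum_\mu\nu(\mu)\,\sup_{k\ge0}
    \bigl\{(1+\beta+\dots+\beta^k)\,z-\beta L(\mu,k)\bigr\}.
  \label{eq:Lambda}
\end{align}
Both are finite because $L$ is bounded, and neither involves the value
function.

\begin{theorem}\label{thm:main}
In models A and B, for every $\pi\in\PSP(\X)$ and $\lambda\in\mathbb R$,
\begin{equation}\label{eq:equiv}
  \pi\in\W_\lambda
  \iff G(\pi)<\Omega_\lambda
  \iff \Lambda(G(\pi))<\lambda .
\end{equation}
Hence both models are indexable, and
\[
  w(\pi)=\inf\{\lambda\in\mathbb R: G(\pi)<\Omega_\lambda\}=\Lambda(G(\pi)).
\]
\end{theorem}

\begin{proof}
Each line in the braces of~\eqref{eq:Lambda} has slope between $1$ and
$1/(1-\beta)$, so
\begin{equation}\label{eq:slope}
  z'-z\le\Lambda(z')-\Lambda(z)\le\frac{z'-z}{1-\beta}
  \qquad\text{for } z\le z'.
\end{equation}
Thus $\Lambda$ is an increasing bijection of $\mathbb R$. Write
$\lambda=\Lambda(z)$ and put
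\[
  u_k(\pi)=(1-\beta)L(\pi,k)+\beta^k z,\qquad U(\pi)=\inf_{k\ge0}u_k(\pi).
\]
The expression in the braces of~\eqref{eq:Lambda} equals
$(z-\beta u_k(\mu))/(1-\beta)$, so $\lambda=\Lambda(z)$ reads
\[
  z=(1-\beta)\lambda+\beta\sum_\mu\nu(\mu)U(\mu).
\]
By the definition of $L$, we have
$u_{k+1}(\pi)=(1-\beta)\bar c(\pi,0)+\beta u_k(\pi P)$ and
$L(\pi,0)=\bar c(\pi,1)$. Therefore
\begin{equation}\label{eq:split}
  \inf_{k\ge1}u_k(\pi)=(1-\beta)\bar c(\pi,0)+\beta U(\pi P),
  \qquad
  u_0(\pi)=(1-\beta)\bar c(\pi,1)+z .
\end{equation}
Since $U(\pi)$ is the smaller of these two numbers, $U$ is a bounded solution
of~\eqref{eq:dp}. Hence $V_\lambda=U$, $\Omega_\lambda=z$, and the two numbers
in~\eqref{eq:split} are $H_\lambda(\pi,0)$ and $H_\lambda(\pi,1)$.

So $\pi\in\W_\lambda$ if and only if $u_k(\pi)<u_0(\pi)$ for some $k\ge1$. This
inequality is $(1-\beta)\bigl(L(\pi,k)-\bar c(\pi,1)\bigr)<(1-\beta^k)z$, and
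it holds for some $k\ge1$ if and only if $G(\pi)<z$. This is the first
equivalence in~\eqref{eq:equiv}. Applying $\Lambda$ gives the second.\qed
\end{proof}

\subsubsection*{Some remarks}
\begin{enumerate}
  \item In~\cite{AM21}, the infimum defining $G$ is over stopping times
    $\tau\ge1$ of the belief process, which is run passively from $\pi$ until
    $\tau$. That process is the deterministic sequence $\pi P^t$, so each such
    $\tau$ is a constant. Allowing $\tau=\infty$ adds only the limit of the
    ratios in~\eqref{eq:G}, which leaves the infimum unchanged. The two
    definitions of $G$ therefore agree, and Theorem~\ref{thm:main}
    contains~\cite[Theorem~1]{AM21}.

  \item We have corrected a misprint in that statement, where the first term
    of~\eqref{eq:omega} appears as $\lambda$. Normalized costs require
    $(1-\beta)\lambda$, as in~\cite[Eq.~(6)]{AM22}. For example, an arm with
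    one state, passive cost $1$ and active cost $0$ has index $1$, whereas the
    misprinted expression gives $1/(1+\beta)$. We have also restored the penalty
    term missing for model~B in~\cite[Proposition~3]{AM21}.

  \item Since $G$ does not involve $\nu$, the way in which the index orders the
    beliefs of an arm depends neither on $Q$ nor on the observation model.
    Since $L$ is linear in the belief, and a supremum of averages is at most
    the average of the suprema, the index in model~B is at least the index in
    model~A.
\end{enumerate}

\section{Whittle index computation}\label{sec:computation}

Theorem~\ref{thm:main} reduces the computation of the index to the evaluation
of $G$ and $\Lambda$. Both can be expressed through the linear function
\[
  r(\pi)=\bar c(\pi,0)-\bar c(\pi,1)+\beta\bar c(\pi P,1).
\]
Indeed, $L(\pi,k+1)-L(\pi,k)=\beta^k r(\pi P^k)$ and
$\sum_\mu\nu(\mu)\bar c(\mu,1)=\bar c(Q,1)$, so
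\begin{align}
  G(\pi)&=\inf_{k\ge1}
    \frac{\sum_{t=0}^{k-1}\beta^t r(\pi P^t)}{\sum_{t=0}^{k-1}\beta^t},
  \label{eq:Gr}\\
  \Lambda(z)&=z-\beta\bar c(Q,1)+\sum_\mu\nu(\mu)\sup_{k\ge0}
    \sum_{t=0}^{k-1}\beta^{t+1}\bigl(z-r(\mu P^t)\bigr).
  \label{eq:Lr}
\end{align}

\subsection{Threshold policies and a closed form}
The following condition is used only in Corollary~\ref{cor:monotone}.

\begin{assumption}\label{ass:monotone}
$r(\pi P)\ge r(\pi)$ for all $\pi\in\PSP(\X)$.
\end{assumption}

This covers the setting in which \cite{AM21} computes the index. There, $\X$ is
ordered, $c(\cdot,1)$ and $c(\cdot,0)-c(\cdot,1)$ are non-decreasing, and the
proofs use that $P$ dominates the identity, i.e., $P_{xy}=0$ for $y<x$.
Replacing $\pi$ by $\pi P$ then cannot lower the mean of a non-decreasing
function, so it lowers neither $\bar c(\pi,0)-\bar c(\pi,1)$ nor
$\bar c(\pi P,1)$. When the cost is a function $F$ of the state plus a function
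of the action, Assumption~\ref{ass:monotone} also follows from the condition
$PF\ge F$ of~\cite{APZ26}.

\begin{corollary}\label{cor:monotone}
Under Assumption~\ref{ass:monotone}, the following hold in both models.
\begin{enumerate}
  \item The Whittle index is
    \begin{equation}\label{eq:closed}
      w(\pi)=r(\pi)-\beta\bar c(Q,1)+\sum_\mu\nu(\mu)
        \sum_{t=0}^{\infty}\beta^{t+1}\bigl[r(\pi)-r(\mu P^t)\bigr]^+ .
    \end{equation}
    In model~A with $\pi=QP^k$, the terms with $t\ge k$ vanish.
  \item For each $\pi$ there are thresholds
    $\theta_\lambda\in\{0,1,\dots,\infty\}$, non-decreasing in $\lambda$, such
    that $\pi P^k\in\W_\lambda$ if and only if $k<\theta_\lambda$.
\end{enumerate}
\end{corollary}
The proof is in Section~\ref{sec:proofs}. Taking $\pi=Q$ or $\pi=\delta_x$ in
part~2 gives the threshold structure of~\cite[Theorem~2]{AM21}, with an
infinite threshold meaning that the arm is never activated.

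\subsection{Finite approximation}
For a general arm and an integer $\ell\ge1$, define $G_\ell$ and $\Lambda_\ell$
by restricting \eqref{eq:Gr} and~\eqref{eq:Lr} to $k\le\ell$.

\begin{corollary}\label{cor:finite}
In both models, for every $\pi\in\PSP(\X)$,
\[
  \bigl|w(\pi)-\Lambda_\ell(G_\ell(\pi))\bigr|
  \le\frac{\beta^\ell\SPAN(r)}{1-\beta}.
\]
\end{corollary}
The proof is in Section~\ref{sec:proofs}. Thus the index of one belief can be
found to any accuracy without finding the index of any other.

\section{Proof of the Corollaries}\label{sec:proofs}

\subsection{Proof of Corollary~\ref{cor:monotone}}
The sequence $r(\pi P^t)$ is non-decreasing, so the smallest average
in~\eqref{eq:Gr} is the first one and $G=r$. The numbers $z-r(\mu P^t)$ are
non-increasing in $t$, so the supremum in~\eqref{eq:Lr} is the sum of the
positive terms. Theorem~\ref{thm:main} now gives~\eqref{eq:closed}. The claim
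for model~A holds because $r(QP^k)\le r(QP^t)$ for $t\ge k$.

For part~2, $w(\pi P^k)=\Lambda(r(\pi P^k))$ is non-decreasing in $k$.
By~\eqref{eq:equiv}, we may take
$\theta_\lambda=\inf\{k\ge0: w(\pi P^k)\ge\lambda\}$, with
$\inf\emptyset=\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:finite}}
Let $s=\SPAN(r)$, $\varepsilon=\beta^\ell s/(1-\beta)$ and $z=G_\ell(\pi)$. For
$k>\ell$, the $k$-th average in~\eqref{eq:Gr} gives total weight
$(\beta^\ell-\beta^k)/(1-\beta^k)\le\beta^\ell$ to the times $t\ge\ell$, so it
is within $\beta^\ell s$ of the $\ell$-th average. Hence
$0\le z-G(\pi)\le\beta^\ell s$, and~\eqref{eq:slope} gives
$0\le\Lambda(z)-w(\pi)\le\varepsilon$.

Since $z$ is an average of values of $r$, we have $|z-r(\mu P^t)|\le s$ for all
$\mu$ and $t$. So~\eqref{eq:Lr} gives
$0\le\Lambda(z)-\Lambda_\ell(z)\le\sum_{t\ge\ell}\beta^{t+1}s\le\varepsilon$.
Thus $w(\pi)$ and $\Lambda_\ell(z)$ both lie in
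$[\Lambda(z)-\varepsilon,\Lambda(z)]$.\qed

\section{Numerical Example}\label{sec:example}

We evaluate the formula for an arm without threshold structure. Let
$\X=\{1,2\}$, let $P$ exchange the two states, and take
$Q=(\frac12,\frac12)$, $\beta=\frac12$, $c(x,0)=x-1$ and $c(x,1)=0$. Then
$r(\pi)=\pi_2$. From~\eqref{eq:Lr}, $\Lambda(z)=z+[z-\frac12]^+$ in model~A,
and $\Lambda(z)=\frac54z$ for $0\le z\le\frac23$ in model~B. Together
with~\eqref{eq:Gr}, this gives the following values.
\begin{center}
\begin{tabular}{cccc}
  \toprule
  $\pi$ & $G(\pi)$ & $w(\pi)$, model A & $w(\pi)$, model B\\
  \midrule
  $\delta_1$ & $0$   & $0$   & $0$\\
  $Q$        & $1/2$ & $1/2$ & $5/8$\\
  $\delta_2$ & $2/3$ & $5/6$ & $5/6$\\
  \bottomrule
\end{tabular}
\end{center}
Along the beliefs $\delta_1P^k$, the index alternates between $0$ and $5/6$.
So for $0<\lambda\le5/6$ the passive set is not described by a threshold in
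$k$.

\section{Conclusion}\label{sec:conclusion}

For a partially observable arm with restarts, the penalty is an explicit
increasing function $\Lambda$ of the cost of starting afresh. With that cost as
the parameter, the dynamic program is solved by separating the first term of an
infimum from the others. This one step proves the indexability theorem
of~\cite{AM21} for both observation models and identifies the Whittle index as
$\Lambda\circ G$.

\end{document}
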